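\documentclass[final,1p]{elsarticle}

\usepackage{latexsym,amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}}{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}

\begin{frontmatter}

\title{Explicit limits of singularly perturbed linear programs\\
and of Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Avrachenkov, Filar, Gaitsgory and Stillman identified the limit of a perturbed linear program under a boundedness assumption, a rank assumption and an extended Slater condition. We remove all three. For every analytically perturbed linear program we write down one ordinary linear program, built from the Taylor coefficients of the data, whose value is the limit of the optimal values. For linear perturbations, the number of terms required is governed by the rank of the perturbing matrix, and our bounds on it are sharp. A primal-dual version solves the perturbed problem exactly. As applications we obtain single linear programs for singularly perturbed multichain Markov decision processes and for Blackwell optimality.
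\end{abstract}

\end{frontmatter}

\section{Introduction}

A discounted Markov decision process (MDP) is solved by a linear program (LP) with one block of variables, whereas the LP of Hordijk and Kallenberg \cite{HK79} for the multichain average reward MDP has two. Finer questions have usually been handled by iterative procedures. Blackwell optimal policies can be found by the simplex method over rational functions \cite{HDK85} or by a sequence of LPs \cite{OV17}. For rational data one may instead use a discount factor that depends on the bit length of the data \cite{GP23}. For MDPs with perturbed transition probabilities, an LP for the limit problem is known in the nearly decomposable case \cite{AFB92}, and arbitrary chain structure has been treated by algorithms over rational functions \cite{AAF99}.

Each of these questions concerns an LP that depends on a small parameter $\ve$. Jeroslow \cite{J73} solved such programs by pivoting in an ordered field. Polynomial time algorithms for polynomial data with rational coefficients are due to Bresler, Guo and Polyanskiy \cite{BGP22}; see also Chatterjee, Oliu-Barton and Saona \cite{COS24}. The methods of \cite{BGP22} either solve an adaptively chosen sequence of LPs or substitute an exponentially small number for $\ve$. A second line of work asks for a \emph{limiting LP}, that is, a program free of $\ve$ that describes the limit. Pervozvanskii and Gaitsgori \cite{PG88} dealt with a drop in the rank of the constraints at $\ve=0$. Avrachenkov, Burachik, Filar and Gaitsgory \cite{ABFG12} dealt with a failure of the Slater condition, by an iterative augmentation of the constraints. Avrachenkov, Filar, Gaitsgory and Stillman \cite{AFGS16} weakened the boundedness assumption of \cite{ABFG12} and derived the average reward LP from the discounted one. Their theorem requires bounded optimal sets, full rank and an extended Slater condition, and their program involves an index set found from auxiliary LPs.

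Here we construct a program that needs none of these assumptions, no index set and no large or small constant. Its value is the limit of the optimal values, even if the solutions escape to infinity or the limit is infinite (Theorem \ref{T1}). The number of terms that we use cannot be reduced in general (Proposition \ref{P2}). A primal-dual version replaces the sequence of LPs in \cite{BGP22} by one system of linear inequalities, valid for real data (Theorem \ref{T2}). In Section \ref{S3} we extend the Hordijk--Kallenberg program to singularly perturbed MDPs of arbitrary chain structure, and we read off uniformly optimal and Blackwell optimal policies from one linear system.

\section{General perturbed linear programs}\label{S2}

We study, as $\ve\downarrow0$, the problem
\begin{equation}\label{P}
\max\{\ip{c(\ve)}{x}\ :\ A(\ve)x=b(\ve),\ x\ge0\},
\end{equation}
where $A(\ve)=\sum_{l\ge0}\ve^lA^{(l)}\in\R^{m\times n}$, $b(\ve)$ and $c(\ve)$ are analytic at $0$. The perturbation is \emph{linear} if all three have degree at most one, which is the setting of \cite{ABFG12,AFGS16}. As in those papers, $\theta(\ve)$ is the feasible set, $\theta^*(\ve)$ the optimal set and $F^*(\ve)$ the value. An infeasible maximization problem has value $-\infty$, and an unbounded one has value $+\infty$. ``For small $\ve$'' means for all $\ve$ in some interval $(0,\ve_0)$, and the argument $\ve$ is often omitted. Limits of sets are in the Painlev\'e--Kuratowski sense. By Lemma \ref{L1} below, $F^*(0+):=\lim_{\ve\downarrow0}F^*(\ve)$ always exists in $[-\infty,+\infty]$.

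\begin{definition}[\cite{AFGS16}]
The \emph{feasible limiting optimal} vectors are those $x\in\liminf_{\ve\downarrow0}\theta(\ve)$ for which $\ip{c^{(0)}}{x}=F^*(0+)$. A \emph{limiting LP} is an LP, independent of $\ve$, whose optimal solutions are feasible limiting optimal.
\end{definition}

For comparison we recall the result of \cite{AFGS16}. Let the perturbation be linear, let $J_0$ be the union of the supports of the vectors in $\theta(0)$, and put
\[
\Theta=\{(x^0,x^1):\ x^0\in\theta(0),\ \ A^{(0)}x^1+A^{(1)}x^0=b^{(1)},\ \ x^1_j\ge0\ \ \forall j\notin J_0\}.
\]

\noindent{\bf Assumption $(H_0^*)$:} {\it For small $\ve$ the sets $\theta^*(\ve)$ are nonempty and uniformly bounded.}

\smallskip
\noindent{\bf Assumption $(H_1)$:} $\rank A^{(0)}=m$.

\smallskip
\noindent{\bf Condition ES-1:} {\it Some $(\hat x^0,\hat x^1)\in\Theta$ has $\hat x^0_j>0$ on $J_0$ and $\hat x^1_j>0$ off $J_0$.}

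\medskip
\noindent Under all three, \cite[Theorem 1]{AFGS16} shows that maximizing $\ip{c^{(0)}}{x^0}$ over $\Theta$ is a limiting LP, that its value is $F^*(0+)$, and that its optimal vectors $x^0$ include $\limsup_{\ve\downarrow0}\theta^*(\ve)$.

Our program has a variable \emph{denominator} as well as a variable expansion of $x$. Write $[w]_l$ for the coefficient of $\ve^l$ in a series $w$. Given integers $p,q\ge0$, take as unknowns the coefficients of
\[
x(\ve)=\sum_{l=-p}^{q}\ve^lx^l,\qquad t(\ve)=1+\sum_{l=1}^{q}\ve^lt_l\qquad(x^l\in\R^n,\ t_l\in\R),
\]
and let $L(p,q)$ be the linear program
\begin{equation}\label{L}
\begin{array}{rll}
\max & [\ip{c}{x}]_0 &\\
\text{s.t.} & [Ax-tb]_l=0, & -p\le l\le q,\\
& [\ip{c}{x}]_l\ge0, & -p\le l<0,\\
& x^l\ge0,\ \ t_l\ge0 & \text{for all } l.
\end{array}
\end{equation}
For a linear perturbation the equations read
\[
A^{(0)}x^l+A^{(1)}x^{l-1}=t_lb^{(0)}+t_{l-1}b^{(1)},
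\]
with $x^{-p-1}=0$, $t_0=1$ and $t_l=0$ for $l<0$. Let $F_{p,q}$ be the value of $L(p,q)$. Let $\theta_q$ and $\theta_q^*$ be the projections onto $x^0$ of the feasible and optimal sets of $L(0,q)$. The objective of $L(0,q)$ is simply $\ip{c^{(0)}}{x^0}$.

For an analytic matrix $G(\ve)$, let $\nu(G)$ be the largest order of vanishing at $0$ among its minors that are not identically zero, the empty minor being $1$. Put
\[
\nu=\nu(A),\qquad \bar\nu=\max\{\nu([A\ \ b]),\ \nu([A^T\ \ c])\}\ge\nu .
\]
For polynomial data of degree $d$ we have $\bar\nu\le d(m+1)$. A minor of $G^{(0)}+\ve G^{(1)}$ has degree at most $\rank G^{(1)}$, so for a linear perturbation
\begin{equation}\label{rank}
\nu\le\rank A^{(1)},\qquad \bar\nu\le\rank A^{(1)}+1 .
\end{equation}
Only upper bounds on $\nu$ and $\bar\nu$ are needed to apply the results.

\begin{theorem}\label{T1}
Let $p,q\ge\bar\nu$. If \eqref{P} has optimal solutions for small $\ve$, it suffices that $p,q\ge\nu$. Then
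\begin{equation}\label{val}
\lim_{\ve\downarrow0}F^*(\ve)=F_{p,q}
\end{equation}
and
\begin{equation}\label{set}
\liminf_{\ve\downarrow0}\theta(\ve)=\limsup_{\ve\downarrow0}\theta(\ve)=\theta_q .
\end{equation}
Feasible limiting optimal vectors exist if and only if $F_{0,q}$ and $F_{p,q}$ are finite and equal, and this is the case under $(H_0^*)$. When they exist, $\theta_q^*$ is exactly the set of these vectors, so that $L(0,q)$ is a limiting LP, and
\begin{equation}\label{opt}
\limsup_{\ve\downarrow0}\theta^*(\ve)\subset\theta_q^* .
\end{equation}
\end{theorem}

The proof uses three lemmas and a description of $L(p,q)$ that is valid for all $p$ and $q$. A \emph{Laurent function} is a real series in $\ve$ that has finitely many negative powers and converges for small $\ve$. Its lowest exponent is denoted by $\ord$. These functions form a field, and each has constant sign for small $\ve$. A Laurent function that is $o(\ve^k)$ along one sequence $\ve\downarrow0$ is $O(\ve^{k+1})$.

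The first lemma is essentially due to Jeroslow \cite{J73}. The second is Hoffman's error bound \cite{H52}, with the dependence on $\ve$ recorded.

\begin{lemma}\label{L1}
Let a system of linear equations and weak inequalities have an analytic matrix $G$ and a Laurent right hand side that is $O(\ve^{-k})$. If it is consistent along a sequence $\ve\downarrow0$, then for small $\ve$ it has a Laurent solution that is $O(\ve^{-k-\nu(G)})$. If a linear objective with Laurent coefficients attains its optimum along that sequence, the solution can be chosen optimal for small $\ve$.
\end{lemma}
\begin{proof}
The number $\nu(G)$ does not change if we transpose $G$, change the sign of a row or column, duplicate a row or column, or append a unit row or column. It does not grow when we pass to a submatrix. So we may take the system in standard form. For small $\ve$, every minor of $G$ bordered by the right hand side and the objective has constant sign. These signs determine whether the equations are consistent, which rows may be deleted as redundant, which bases are feasible, and the signs of the reduced costs. A basis that is feasible, or optimal, for one sufficiently small $\ve$ therefore remains so for small $\ve$. Cramer's rule gives the bound.
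\end{proof}

In particular, for small $\ve$ problem \eqref{P} is always infeasible, always unbounded or always solvable. In the last case $F^*$ is a Laurent function.

\begin{lemma}\label{L2}
For an analytic matrix $G$ there is a constant $C$ such that, for small $\ve$, for all $\xi\ge0$, and for all $h$ with $Q=\{x\ge0:G(\ve)x=h\}\ne\emptyset$,
\[
\dist(\xi,Q)\le C\ve^{-\nu(G)}\|G(\ve)\xi-h\| .
\]
\end{lemma}
\begin{proof}
Take $x\in Q$ and put $d=x-\xi$. Consider the vectors $e$ with $Ge=Gd$ such that each $e_j$ is zero or has the sign of $d_j$. They form a pointed polyhedron containing $d$. Hence $d=d'+d''$, where $d'$ is a convex combination of vertices and $d''$ is a recession direction. Both obey the sign restrictions, so $d'_j$ lies between $0$ and $d_j$, and $\xi+d'\in Q$. The support of a vertex indexes linearly independent columns of $G(\ve)$. Cramer's rule now gives $\|d'\|\le C\ve^{-\nu(G)}\|Gd\|$, and $Gd=h-G\xi$.
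\end{proof}

The third lemma explains the denominator $t$. Nonnegativity for small $\ve$ is a lexicographic condition on the coefficients, and a scalar multiplier turns it into ordinary inequalities. The device is in the spirit of P\'olya's multipliers \cite{P28}. At first order it is the familiar addition of a large multiple of the gain to the bias \cite[Proposition 9.1.1]{Put94}; compare also \cite[Proposition 1]{AFGS16}.

\begin{lemma}\label{L3}
Let $w$ be a Laurent vector with $w\ge0$ for small $\ve$, and let $k$ be an integer. If $M$ is large enough and $\tau=(1-M\ve)^{-1}$, then $[\tau w]_l\ge0$ for all $l\le k$.
\end{lemma}
\begin{proof}
We have $[\tau w_j]_l=\sum_{i\le l}M^{l-i}[w_j]_i$. This vanishes if $w_j=0$ or $l<\ord w_j$. In the finitely many other cases it is a polynomial in $M$ whose leading coefficient is the first nonzero coefficient of $w_j$, which is positive.
\end{proof}

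\begin{definition}
A \emph{$(p,q)$-sequence} is a family of vectors $\xi(\ve)$, defined along some sequence $\ve\downarrow0$, such that
\[
\xi\ge0,\qquad \xi=O(\ve^{-p}),\qquad A\xi-b=o(\ve^q).
\]
\end{definition}

\begin{proposition}\label{P1}
For all $p,q\ge0$, the value $F_{p,q}$ is the supremum of $\limsup\ip{c}{\xi}$ over all $(p,q)$-sequences, and $\theta_q$ is the set of limits of convergent $(0,q)$-sequences.
\end{proposition}
\begin{proof}
If $(x,t)$ is feasible in $L(p,q)$, then $\xi=x/t$ satisfies, for small $\ve$,
\begin{equation}\label{curve}
\xi\ge0,\quad \xi=O(\ve^{-p}),\quad A\xi-b=O(\ve^{q+1}),\quad \ip{c}{\xi}\ge[\ip{c}{x}]_0-O(\ve).
\end{equation}
If $p=0$, then also $\xi\to x^0$. This proves one half of each assertion.

Conversely, take a $(p,q)$-sequence and a real number $\phi<\limsup\ip{c}{\xi}$. For a large constant $C$, the problem
\[
\min\{\|A\zeta-b\|_\infty\ :\ \zeta\ge0,\ \ \ip{\one}{\zeta}\le C\ve^{-p},\ \ \ip{c}{\zeta}\ge\phi\}
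\]
is feasible, with value $o(\ve^q)$, along a subsequence. Written as an LP, it has a Laurent optimal solution $\zeta$ by Lemma \ref{L1}. Thus $\zeta=O(\ve^{-p})$ and $A\zeta-b=O(\ve^{q+1})$. Apply Lemma \ref{L3} with $k=q$ to $(\zeta,\ip{c}{\zeta}-\phi)$, and let $x$ and $t$ be the series $\tau\zeta$ and $\tau$ truncated after the power $\ve^q$. Their coefficients are nonnegative. Since the data are analytic, the truncation changes $Ax-tb$ and $\ip{c}{x}$ only by $O(\ve^{q+1})$. Hence $[Ax-tb]_l=0$ for $l\le q$, and $[\ip{c}{x}]_l\ge\phi[\tau]_l$ for $l\le0$. So $(x,t)$ is feasible and $F_{p,q}\ge\phi$.

Finally, let a $(0,q)$-sequence converge to $\bar x$. The minimum of
$\|\zeta-\bar x\|_\infty+\ve^{-q}\|A\zeta-b\|_\infty$ over $\zeta\ge0$ is attained at a Laurent vector $\zeta$. It tends to zero along a sequence, so it is $O(\ve)$. Multiplying by $\tau$ and truncating as before gives a feasible point of $L(0,q)$ with $x^0=\bar x$.
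\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Suppose first that \eqref{P} is infeasible for small $\ve$, so that $q\ge\bar\nu$. By Farkas' lemma and Lemma \ref{L1}, there is a vector $y$ with
\begin{equation}\label{farkas}
A^Ty\ge0,\qquad \ip{b}{y}=-1,\qquad y=O(\ve^{-\bar\nu}).
\end{equation}
Then $\ip{y}{A\xi-b}\ge1$ for all $\xi\ge0$, so there is no $(p,q)$-sequence. By Proposition \ref{P1}, $F_{p,q}=-\infty$ and $\theta_q=\emptyset$. This proves \eqref{val} and \eqref{set} in this case.

Now let \eqref{P} be feasible for small $\ve$. Proposition \ref{P1} gives $\limsup\theta(\ve)\subset\theta_q$. If $x^0\in\theta_q$, then \eqref{curve}, Lemma \ref{L2} and $q\ge\nu$ give $\dist(x^0,\theta(\ve))=O(\ve)$. This proves \eqref{set}.

By Lemma \ref{L2}, every $(p,q)$-sequence is at distance $o(1)$ from $\theta(\ve)$. As $c$ is bounded, $F_{p,q}\le F^*(0+)$. For the reverse inequality take a real $\phi<F^*(0+)$. The system $A\xi=b$, $\ip{c}{\xi}\ge\phi$, $\xi\ge0$ is consistent for small $\ve$, so by Lemma \ref{L1} it has a solution that is $O(\ve^{-\bar\nu})$. If \eqref{P} is solvable, then Lemma \ref{L1} applied to \eqref{P} provides a solution that is $O(\ve^{-\nu})$. In either case we obtain a $(p,q)$-sequence, and $F_{p,q}\ge\phi$. This proves \eqref{val}.

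By \eqref{set}, each $x^0\in\theta_q$ satisfies $\ip{c^{(0)}}{x^0}\le F^*(0+)$, and the feasible limiting optimal vectors are the points of $\theta_q$ at which equality holds. Thus they exist exactly when $F_{0,q}=F^*(0+)\in\R$, and then they form the set $\theta_q^*$. Every point of $\limsup\theta^*(\ve)$ lies in $\theta_q$ and gives equality. This proves \eqref{opt}, and under $(H_0^*)$ there is at least one such point.
\end{proof}

The construction commutes with duality. Let $y=\sum_{l=-q}^{p}\ve^ly^l$ and $u=1+\sum_{l=1}^p\ve^lu_l$. The Lagrangian of \eqref{L} is
\[
[u\ip{c}{x}-\ip{y}{Ax-tb}]_0=[t\ip{b}{y}-\ip{A^Ty-uc}{x}]_0 ,
\]
so the dual of $L(p,q)$ is
\begin{equation}\label{D}
\begin{array}{rll}
\min & [\ip{b}{y}]_0 &\\
\text{s.t.} & [A^Ty-uc]_l\ge0, & -q\le l\le p,\\
& [\ip{b}{y}]_l\le0, & -q\le l<0,\\
& u_l\ge0, & 1\le l\le p.
\end{array}
\end{equation}
This yields a necessary and sufficient condition for a given order, such as $q=1$, to produce the correct value.

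\begin{corollary}\label{C1}
Suppose that a feasible limiting optimal vector exists, and let $q\ge0$ be arbitrary. Then $F_{0,q}=F^*(0+)$ if and only if there is $y(\ve)=O(\ve^{-q})$ with
\[
A^Ty\ge c-o(1),\qquad \ip{b}{y}\le F^*(0+)+o(1).
\]
\end{corollary}
\begin{proof}
Proposition \ref{P1} gives $F_{0,q}\ge F^*(0+)$. If $y$ exists, every $(0,q)$-sequence satisfies $\ip{c}{\xi}\le\ip{y}{A\xi}+o(1)\le F^*(0+)+o(1)$, so equality holds. Conversely, if equality holds, an optimal solution of \eqref{D} with $p=0$ has the required properties.
\end{proof}

The theorem of \cite{AFGS16} corresponds to $(p,q)=(0,1)$. Indeed, if $(x^0,x^1,t_1)$ is feasible in $L(0,1)$, then $(x^0,x^1-t_1x^0)\in\Theta$. If $(x^0,x^1)\in\Theta$ and $x^0$ is positive on $J_0$, then $(x^0,x^1+t_1x^0,t_1)$ is feasible in $L(0,1)$ for large $t_1$. Under ES-1 such pairs are dense in $\Theta$, so the polyhedron $\theta_1$ is the projection of $\Theta$ onto $x^0$. The next result shows which orders are needed in general.

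\begin{proposition}\label{P2}
If $F^*(0+)$ is finite, there are $p_0,q_0\ge0$ with $p_0+q_0\le\nu$ such that \eqref{val} holds whenever $p\ge p_0$ and $q\ge q_0$. Conversely, for any $p_0,q_0\ge0$ there is a linear perturbation with $\rank A^{(1)}=p_0+q_0$ and $F^*\equiv1$ for which \eqref{val} holds only if $p\ge p_0$ and $q\ge q_0$. When $p_0=0$, it satisfies $(H_0^*)$ and $(H_1)$.
\end{proposition}
\begin{proof}
Delete redundant rows, giving them zero dual multipliers, and let $B$ be a basis matrix that is optimal for small $\ve$. Write it in Smith form $B=U\diag(\ve^{a_i})V$, where $U$ and $V$ are analytic and invertible at $0$, $a_i\ge0$ and $\sum_ia_i\le\nu$. Put $\beta=U^{-1}b$ and $\chi=V^{-T}c_B$, so that $F^*=\sum_i\ve^{-a_i}\beta_i\chi_i$. The basic primal and dual solutions satisfy $x^*=O(\ve^{-p_0})$ and $y^*=O(\ve^{-q_0})$, where
\[
p_0=\max_i\,(a_i-\ord\beta_i)^+,\qquad q_0=\max_i\,(a_i-\ord\chi_i)^+ .
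\]
Let $p\ge p_0$ and $q\ge q_0$. Then $x^*$ is a $(p,q)$-sequence, and every $(p,q)$-sequence satisfies $\ip{c}{\xi}\le\ip{y^*}{A\xi}=F^*+o(1)$. Hence \eqref{val} holds.

The bound $p_0+q_0\le\nu$ is clear if $p_0q_0=0$ or if the two maxima are attained at different indices. Otherwise both are attained at an index $i$, and the $i$th term of $F^*$ has order $a_i-p_0-q_0$. If this is nonnegative, we are done. If it is negative, then, since $F^*$ is bounded, the term of some index $k\ne i$ has order at most $a_i-p_0-q_0$. That order is at least $-a_k$, so $p_0+q_0\le a_i+a_k\le\nu$.

For the converse, maximize $u_0+2w_0$ over nonnegative variables subject to
\[
\begin{array}{lll}
u_0+u'=1, & u_{i-1}=\ve u_i\quad(1\le i\le p_0), &\\
w_0+w'=1, & w_i=\ve w_{i-1}\quad(1\le i\le q_0), & w_{q_0}+w''=0 .
\end{array}
\]
The constraints force $w_0=0$, so $F^*\equiv1$. Along a $(p,q)$-sequence we have $u_0=\ve^{p_0}u_{p_0}+o(1)$ and $\ve^{q_0}w_0=o(\ve^q)$. Thus $u_0\to0$ if $p<p_0$, and $w_0\to0$ if $q\ge q_0$. On the other hand, the choice $u_i=\ve^{-i}$ is allowed if $p\ge p_0$, and the choice $w_i=\ve^i$ is allowed if $q<q_0$. By Proposition \ref{P1},
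\[
F_{p,q}=1_{\{p\ge p_0\}}+2\cdot1_{\{q<q_0\}} .
\]
The claims about the rank, $(H_0^*)$ and $(H_1)$ follow by inspection.
\end{proof}

With $p_0=0$ and $q_0=2$, the program of \cite{AFGS16} has value $3$ although $F^*\equiv1$. Thus ES-1 cannot be dropped without changing the program. The extra unit in \eqref{rank} is also needed. For $p_0=0$, replacing $w_0+w'=1$ by $w_0=\ve$ makes \eqref{P} infeasible, while $F_{p,q_0}=1$. Maximizing $\ve u_0$ over $u\ge0$ subject only to $u_{i-1}=\ve u_i$, $1\le i\le p_0$, is an unbounded problem, while $F_{p_0,q}=0$.

The inclusion \eqref{opt} may be strict, for instance when $c^{(0)}=0$. To determine $\theta^*(\ve)$ itself, we apply the same construction to the homogeneous optimality conditions of Goldman and Tucker \cite{GT56}. Fix an integer $\omega\ge\bar\nu$. The unknowns are the coefficients $x^l,s^l\in\R^n$ and $y^l\in\R^m$, $-\omega\le l\le3\omega$, of Laurent polynomials $x,s,y$, and the coefficients of $t=\sum_{l=0}^{3\omega}\ve^lt_l$. The constraints are
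\begin{gather}
[Ax-tb]_l=0,\quad [A^Ty-s-tc]_l=0,\quad [\ip{c}{x}-\ip{b}{y}]_l=0,\quad x^l,s^l\ge0, \label{S1}\\
t_0\ge1,\qquad \sum_{l\le\omega}(x^l+s^l)\ge\one , \label{S2b}
\end{gather}
where \eqref{S1} is imposed for $-\omega\le l\le3\omega$.

\begin{theorem}\label{T2}
The system \eqref{S1}--\eqref{S2b} is consistent if and only if \eqref{P} has optimal solutions for small $\ve$. In that case take any solution and put $J=\{j:\sum_{l\le\omega}x^l_j>0\}$. Then for small $\ve$
\begin{equation}\label{face}
\theta^*(\ve)=\{\zeta\in\theta(\ve):\ \zeta_j=0\ \ \forall j\notin J\},
\end{equation}
and the orthogonal projection of $x(\ve)/t(\ve)$ onto the affine space $\{\zeta:A\zeta=b,\ \zeta_j=0\ \forall j\notin J\}$ is an optimal solution of \eqref{P}. Moreover, $\lim_{\ve\downarrow0}\theta^*(\ve)$ exists and consists of the blocks $x^0$ of the solutions of \eqref{S1} with $t_0=1$ and $x^l=0$ for $l<0$.
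\end{theorem}
\begin{proof}
For a solution of \eqref{S1} with $t_0>0$, put $(\xi,\eta,\sigma)=(x,y,s)/t$. For small $\ve$ we have $\xi,\sigma\ge0$, and
\begin{equation}\label{res}
A\xi-b,\quad A^T\eta-\sigma-c,\quad \ip{c}{\xi}-\ip{b}{\eta}\quad\text{are all }O(\ve^{3\omega+1}).
\end{equation}
This excludes a vector \eqref{farkas}, so \eqref{P} is feasible. If \eqref{P} were unbounded, Lemma \ref{L1} would give $d=O(\ve^{-\omega})$ with $d\ge0$, $Ad=0$ and $\ip{c}{d}=1$. Then $\ip{d}{A^T\eta-\sigma-c}\le-1$, contrary to \eqref{res}. Thus consistency implies solvability.

From now on let \eqref{P} be solvable for small $\ve$. By \cite{GT56}, a solvable LP has an optimal primal-dual pair for which the supports of the primal solution and of the dual slack are complementary sets. Let $J^*$ be such a primal support that occurs along a sequence $\ve\downarrow0$. Lemma \ref{L1} gives a Laurent vector $\bar x\in\theta(\ve)$ that vanishes off $J^*$ and is $O(\ve^{-\omega})$. For each $j\in J^*$ it also gives a Laurent pair $(z^{(j)},\lambda_j)\ge0$ of size $O(\ve^{-\omega})$ such that $Az^{(j)}=\lambda_jb$, $z^{(j)}_j=1$ and $z^{(j)}$ vanishes off $J^*$. Put
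\[
x^*=\frac{\bar x+\ve^\omega\sum_jz^{(j)}}{1+\ve^\omega\sum_j\lambda_j}\in\theta(\ve).
\]
The denominator is bounded and at least $1$. Repeat this for the dual problem, using for each $j\notin J^*$ the system in which $\lambda\ge0$ and the vector $A^Tz-\lambda c$ is nonnegative, vanishes on $J^*$ and has $j$th entry $1$. This yields $y^*$ with slack $s^*=A^Ty^*-c$. The Laurent vectors $x^*,y^*,s^*$ are $O(\ve^{-\omega})$, and for some $\delta>0$
\begin{equation}\label{strict}
x^*_j\ge\delta\ve^\omega,\ \ s^*_j=0\quad(j\in J^*),\qquad x^*_j=0,\ \ s^*_j\ge\delta\ve^\omega\quad(j\notin J^*).
\end{equation}
By complementary slackness, $x^*$ and $y^*$ are optimal and \eqref{face} holds with $J^*$ in place of $J$. Apply Lemma \ref{L3} to $(x^*,s^*)$ with $k=3\omega$, multiply $(x^*,y^*,s^*,1)$ by $\tau$, and truncate after $\ve^{3\omega}$. The result solves \eqref{S1}. By \eqref{strict}, a large multiple of it also satisfies \eqref{S2b}.

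Now take any solution of \eqref{S1} with $t_0>0$. By \eqref{res},
\[
\ip{s^*}{\xi}+\ip{x^*}{\sigma}=\ip{y^*}{A\xi-b}-\ip{x^*}{A^T\eta-\sigma-c}+\ip{b}{\eta}-\ip{c}{\xi}=O(\ve^{2\omega+1}).
\]
All terms on the left are nonnegative. Hence \eqref{strict} gives $x_j=O(\ve^{\omega+1})$ off $J^*$ and $s_j=O(\ve^{\omega+1})$ on $J^*$. Also
$F^*-\ip{c}{\xi}=\ip{s^*}{\xi}-\ip{y^*}{A\xi-b}=O(\ve^{2\omega+1})$.
Lemma \ref{L2}, applied to $A$ with the row $c^T$ appended, now gives
\begin{equation}\label{near}
\dist(\xi,\theta^*(\ve))=O(\ve^{\omega+1}).
\end{equation}
If \eqref{S2b} holds, the bounds on $x_j$ and $s_j$ force $J=J^*$. The affine space in the theorem then contains $\theta^*(\ve)$, so the projection moves $\xi$ by $O(\ve^{\omega+1})$. Since $\ord\xi_j\le\omega$ for $j\in J$, the projected vector is positive on $J$. It is therefore optimal by \eqref{face}.

If $t_0=1$ and $x^l=0$ for $l<0$, then $\xi\to x^0$, and \eqref{near} shows that $x^0\in\liminf\theta^*(\ve)$. Conversely, let $x^0\in\limsup\theta^*(\ve)$. By Lemma \ref{L1}, the function $\|\zeta-x^0\|_\infty$ has a Laurent minimizer $\zeta$ on the set \eqref{face}, and $\zeta=x^0+O(\ve)$. Multiplying $(\zeta,y^*,s^*,1)$ by a suitable $\tau$ and truncating gives the required solution of \eqref{S1}.
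\end{proof}

For polynomial data the projection is a rational function of $\ve$, found by linear algebra. Jeroslow's problem is thus reduced to one linear feasibility problem with $O((\omega+1)(m+n))$ variables and constraints. Up to sign, its entries are $0$, $1$ and the coefficients of the data.

\section{Application to perturbed Markov decision processes}\label{S3}

Consider an MDP with states $1,\dots,N$, finitely many actions in each state, rewards $r_{ia}$ and, for small $\ve$, transition probabilities $p_{iaj}+\ve d_{iaj}$. Nothing is assumed about the chain structure. Let $P=(p_{iaj})$, $D=(d_{iaj})$ and $E=(\delta_{ij})$ have rows indexed by the pairs $(i,a)$ and columns indexed by $j$. For a deterministic stationary policy $f$, the subscript $f$ selects the rows $(i,f(i))$. The normalized discounted reward at interest rate $\rho>0$ and the average reward are
\[
v^f=\rho\,\big((1+\rho)I-P_f-\ve D_f\big)^{-1}r_f,\qquad g^f(\ve)=\lim_{\rho\downarrow0}v^f .
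\]
Their componentwise maxima over $f$ are the optimal values $v^*$ and $g^*(\ve)$; see \cite{Put94}. All these vectors are bounded by $\|r\|_\infty$. The following estimate, a consequence of Cramer's rule, compares the two criteria.

\begin{lemma}\label{L4}
There is a constant $C$ such that $\|v^f-g^f\|\le C\rho\,\ve^{1-N}$ for small $\ve$ and $0<\rho\le1$. For small $\ve$, each entry of $g^f$ is a ratio of polynomials in $\ve$ of degree at most $N-1$.
\end{lemma}
\begin{proof}
Let $W=I-P_f-\ve D_f$. Write $\det(\rho I+W)=\sum_{k=1}^Nw_k\rho^k$ and $\rho\adj(\rho I+W)r_f=\sum_{k=1}^Nh_k\rho^k$. The $w_k$ and $h_k$ are polynomials in $\ve$ of degree at most $N-1$. Each $w_k$ is a sum of principal minors of $W$. It is nonnegative, because $W$ is diagonally dominant with nonnegative diagonal. Let $k_0$ be the least $k$ with $w_k\not\equiv0$. Then $w_{k_0}\ge\delta\ve^{N-1}$ for some $\delta>0$ and small $\ve$. Since $v^f$ is bounded as $\rho\downarrow0$, we have $h_k=0$ for $k<k_0$ and $g^f=h_{k_0}/w_{k_0}$. Hence
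\[
v^f-g^f=\frac{\sum_{k>k_0}(h_k-w_kg^f)\rho^k}{\sum_{k\ge k_0}w_k\rho^k}=O(\rho/w_{k_0}),
\]
which is the required bound.
\end{proof}

Fix an integer $\mu\ge1$ and a probability vector $\gamma>0$. From now on $\rho=\ve^\mu$ and $G=(1+\ve^\mu)E-P-\ve D$. The standard LP of the discounted problem \cite[Section 6.9]{Put94} becomes
\begin{equation}\label{disc}
\max\{\ve^\mu\ip{r}{x}\ :\ G^Tx=\gamma,\ x\ge0\}.
\end{equation}
Its value is $\ip{\gamma}{v^*}$, and $Gv^*\ge\ve^\mu r$. For every vector $v$ and every $f$,
\begin{equation}\label{comp}
v-v^f=G_f^{-1}(Gv-\ve^\mu r)_f,\qquad\text{and $\ve^\mu G_f^{-1}$ is a stochastic matrix.}
\end{equation}
Put $z^l=x^{l-\mu}$ and $z^{-1}=0$. The program $L(\mu,0)$ for \eqref{disc} is
\begin{equation}\label{HKp}
\begin{array}{rl}
\max & \ip{r}{z^0}\\
\text{s.t.} & (E-P)^Tz^l-D^Tz^{l-1}=0,\qquad 0\le l<\mu,\\
& E^Tz^0+(E-P)^Tz^\mu-D^Tz^{\mu-1}=\gamma,\\
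& z^0,\dots,z^\mu\ge0 .
\end{array}
\end{equation}
With $v^{-1}=0$, its dual is
\begin{equation}\label{HKd}
\begin{array}{rl}
\min & \ip{\gamma}{v^0}\\
\text{s.t.} & (E-P)v^l-Dv^{l-1}\ge0,\qquad 0\le l<\mu,\\
& Ev^0+(E-P)v^\mu-Dv^{\mu-1}\ge r .
\end{array}
\end{equation}
For $D=0$ and $\mu=1$ these are the programs of \cite{HK79}. In that case the first assertion below is the limit relation derived in \cite[Theorem 2]{AFGS16}.

\begin{theorem}\label{T3}
Program \eqref{HKd} is solvable, and each of its optimal solutions has $v^0=\lim_{\ve\downarrow0}v^*$. If $\mu\ge N$, then $v^0=\lim_{\ve\downarrow0}g^*(\ve)$. For every $N\ge2$ there is an MDP for which the last equality fails whenever $\mu<N$.
\end{theorem}
\begin{proof}
The limit $\bar v=\lim v^*$ exists, since each entry of $v^*$ is the maximum of finitely many bounded rational functions. As $G\one=\ve^\mu\one$, the feasible points of \eqref{disc} satisfy $\ip{\one}{x}=\ve^{-\mu}$. Optimal solutions therefore form a $(\mu,0)$-sequence. Any $(\mu,0)$-sequence satisfies
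\[
\ve^\mu\ip{r}{\xi}\le\ip{v^*}{G^T\xi}=\ip{\gamma}{v^*}+o(1).
\]
By Proposition \ref{P1} and LP duality, \eqref{HKp} and \eqref{HKd} are solvable with value $\ip{\gamma}{\bar v}$. If $v=\sum_l\ve^lv^l$ comes from a feasible point of \eqref{HKd}, then $Gv-\ve^\mu r\ge-O(\ve^{\mu+1})$. By \eqref{comp}, $v\ge v^*-O(\ve)$, so $v^0\ge\bar v$. Since $\gamma>0$, optimality forces $v^0=\bar v$. If $\mu\ge N$, Lemma \ref{L4} gives $\bar v=\lim g^*$.

For the last assertion take one action per state. Let state $N$ be absorbing with reward $1$. From $i<N$, with reward $0$, move to $i+1$ with probability $\ve$ and to state $1$ otherwise. Then $g^*=\one$. The differences $\Delta_i=v^*_i-v^*_1$ satisfy $\Delta_1=0$ and $\ve\Delta_{i+1}=(1+\rho)\Delta_i+\rho v^*_1$ for $i<N$. Hence $1-v^*_1=\Delta_N\ge\ve^{\mu+1-N}v^*_1$, and $v^*_1\le1/2$ when $\mu<N$.
\end{proof}

To obtain policies that do not depend on $\ve$, we use a simplified form of \eqref{S1}. Let $K\ge2\mu$. The unknowns are the coefficients of polynomials $z,v,t$ of degree at most $K$, with $t_0=1$. For $0\le l\le K$ we require
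\begin{equation}\label{M}
[G^Tz-\ve^\mu t\gamma]_l=0,\quad [Gv-\ve^\mu tr]_l\ge0,\quad z^l\ge0,\quad \ip{\gamma}{v^l}=\ip{r}{z^l}.
\end{equation}

\begin{definition}[\cite{AAF99,V69}]
A policy $f$ is \emph{uniformly optimal} if $g^f(\ve)=g^*(\ve)$ for small $\ve$. When $D=0$, it is \emph{$k$-discount optimal}, for $k\ge-1$, if $v^*-v^f=o(\rho^{k+1})$, and it is \emph{Blackwell optimal} if $v^f=v^*$ for all small $\rho>0$.
\end{definition}

\begin{theorem}\label{T4}
The system \eqref{M} is consistent. For any solution, each state $i$ has an action $a$ with $\sum_{l\le\mu}z^l_{ia}>0$. Every policy $f$ that uses only such actions satisfies
\begin{equation}\label{err}
v^*-v^f=O(\ve^{K+1-2\mu}).
\end{equation}
In particular:
\begin{enumerate}
\item[\rm(a)] if $\mu=N$ and $K=2N$, then $g^*(\ve)-g^f(\ve)=O(\ve)$;
\item[\rm(b)] if $\mu=3N$ and $K=8N$, then $f$ is uniformly optimal;
\item[\rm(c)] if $D=0$ and $\mu=1$, then $f$ is $(K-3)$-discount optimal, and it is Blackwell optimal when $K=N+2$.
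\end{enumerate}
\end{theorem}
\begin{proof}
Let $x^*$ be a Laurent optimal solution of \eqref{disc}. The Laurent vectors $z^*=\ve^\mu x^*$ and $v^*$ are bounded, hence analytic, and $\ip{r}{z^*}=\ip{\gamma}{v^*}$. Apply Lemma \ref{L3} to $(z^*,Gv^*-\ve^\mu r)$ with $k=K$. Truncating $\tau\cdot(z^*,v^*,1)$ after $\ve^K$ gives a solution of \eqref{M}.

Now take any solution. Since $z\ge0$ and $P+\ve D\ge0$,
\[
(1+\ve^\mu)E^Tz\ge G^Tz=\ve^\mu\gamma+O(\ve^{\mu+1}).
\]
So each state has an action with $\ord z_{ia}\le\mu$, which is the stated condition. Let $\sigma\ge0$ be the truncation of $Gv-\ve^\mu tr$ after $\ve^K$. Then
\[
\ip{z}{\sigma}=\ve^\mu t\,\big(\ip{\gamma}{v}-\ip{r}{z}\big)+O(\ve^{K+1})=O(\ve^{K+1}),
\]
so $\sigma_f=O(\ve^{K+1-\mu})$. Apply \eqref{comp} to $v/t$. For the policy $f$ it gives $v/t-v^f=O(\ve^{K+1-2\mu})$. For every policy $f'$ it gives $v/t-v^{f'}\ge-O(\ve^{K+1-\mu})$. Together with $v^*\ge v^f$, these prove \eqref{err}.

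Part (a) follows from \eqref{err} and Lemma \ref{L4}. In (b), the same two estimates give $g^*-g^f=O(\ve^{2N+1})$. For small $\ve$, each entry of $g^*-g^f$ equals the corresponding entry of $g^{f'}-g^f$ for a fixed $f'$. By Lemma \ref{L4} it is a ratio of polynomials whose numerator has degree at most $2N-2$. If it were nonzero, its order would be at most $2N-2$. Hence it vanishes.

In (c) we have $\rho=\ve$, and \eqref{err} gives the first claim. Let $K=N+2$. Then \eqref{err} and $Gv^*\ge\ve r$ give $Gv^f-\ve r\ge-O(\ve^{N+1})$. On the other hand,
\[
Gv^f-\ve r=\frac{\ve}{\det G_f}\,\big(G\adj(G_f)\,r_f-r\det G_f\big).
\]
The vector in parentheses is a polynomial of degree at most $N$, and $\ve$ divides $\det G_f$. A nonzero entry of $Gv^f-\ve r$ therefore has order at most $N$, so it cannot be negative for small $\ve$. Thus $Gv^f\ge\ve r$, and \eqref{comp} yields $v^f\ge v^{f'}$ for every $f'$ and small $\ve$.
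\end{proof}

\begin{thebibliography}{99}

\bibitem{AFB92} Abbad, M., Filar, J.A., and Bielecki, T.R., 1992, ``Algorithms for singularly perturbed limiting average Markov control problems'', \emph{IEEE Transactions on Automatic Control}, v.37, pp.1421--1425.

\bibitem{AAF99} Altman, E., Avrachenkov, K.E., and Filar, J.A., 1999, ``Asymptotic linear programming and policy improvement for singularly perturbed Markov decision processes'', \emph{Mathematical Methods of Operations Research}, v.49, pp.97--109.

\bibitem{ABFG12} Avrachenkov, K., Burachik, R.S., Filar, J.A., and Gaitsgory, V., 2012, ``Constraint augmentation in pseudo-singularly perturbed linear programs'', \emph{Mathematical Programming}, v.132, pp.179--208.

\bibitem{AFGS16} Avrachenkov, K., Filar, J.A., Gaitsgory, V., and Stillman, A., 2016, ``Singularly perturbed linear programs and Markov decision processes'', \emph{Operations Research Letters}, v.44, pp.297--301; arXiv:1611.07388.

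\bibitem{BGP22} Bresler, G., Guo, C., and Polyanskiy, Y., 2022, ``Linear programs with polynomial coefficients and applications to 1D cellular automata'', arXiv:2204.06357.

\bibitem{COS24} Chatterjee, K., Oliu-Barton, M., and Saona, R., 2024, ``Value-positivity for matrix games'', \emph{Mathematics of Operations Research}, doi:10.1287/moor.2022.0332.

\bibitem{GT56} Goldman, A.J., and Tucker, A.W., 1956, ``Theory of linear programming'', in \emph{Linear Inequalities and Related Systems}, Princeton University Press, pp.53--97.

\bibitem{GP23} Grand-Cl\'ement, J., and Petrik, M., 2023, ``Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor'', arXiv:2302.00036.

\bibitem{H52} Hoffman, A.J., 1952, ``On approximate solutions of systems of linear inequalities'', \emph{Journal of Research of the National Bureau of Standards}, v.49, pp.263--265.

\bibitem{HDK85} Hordijk, A., Dekker, R., and Kallenberg, L.C.M., 1985, ``Sensitivity-analysis in discounted Markovian decision problems'', \emph{OR Spektrum}, v.7, pp.143--151.

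\bibitem{HK79} Hordijk, A., and Kallenberg, L.C.M., 1979, ``Linear programming and Markov decision chains'', \emph{Management Science}, v.25, pp.352--362.

\bibitem{J73} Jeroslow, R.G., 1973, ``Asymptotic linear programming'', \emph{Operations Research}, v.21, pp.1128--1141.

\bibitem{OV17} O'Sullivan, M., and Veinott, A.F., 2017, ``Polynomial-time computation of strong and $n$-present-value optimal policies in Markov decision chains'', \emph{Mathematics of Operations Research}, v.42, pp.577--598.

\bibitem{PG88} Pervozvanskii, A.A., and Gaitsgori, V.G., 1988, \emph{Theory of Suboptimal Decisions: Decomposition and Aggregation}, Kluwer.

\bibitem{P28} P\'olya, G., 1928, ``\"Uber positive Darstellung von Polynomen'', \emph{Vierteljahrsschrift der Naturforschenden Gesellschaft in Z\"urich}, v.73, pp.141--145.

\bibitem{Put94} Puterman, M.L., 1994, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}, Wiley.

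\bibitem{V69} Veinott, A.F., 1969, ``Discrete dynamic programming with sensitive discount optimality criteria'', \emph{Annals of Mathematical Statistics}, v.40, pp.1635--1660.

\end{thebibliography}

\end{document}
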